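# A Cube-Root Law for Minoria Mining: Approximating the Most Skewed Projection in Fixed Dimension, Optimally under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Minoria mining looks for unknown minority groups in the tails of highly skewed projections of a dataset. For $n$ tuples in $\mathbb R^d$, the algorithm of Dehghankar and Asudeh takes $O(n^d)$ time, and their faster heuristics have no guarantee on the skew they find. This paper determines the cost of such a guarantee when $d$ is fixed.

For $1/n\le\varepsilon\le1$, we find a projection whose Pearson median skewness is within $\varepsilon$ of the maximum in time $\tilde O(n+(n/\varepsilon^2)^{(d-1)/3})$. No assumption is made on the distribution of the data, and the rank of the median is kept exact. The algorithm can also require that a tail holding a constant fraction of the tuples under-performs, up to a constant slack in the loss threshold. Whenever the exponent of $n$ in this bound exceeds one, we prove that it is optimal under the Strong Exponential Time Hypothesis (SETH).

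For constant $\varepsilon$, the time is near-linear on every dataset with at most four attributes. For $d\ge5$ it is near-linear if the whitened data has $d-2$ bounded moments, and under SETH fewer moments do not suffice. Finally, we show unconditionally that a search which only evaluates the skew of chosen directions needs $\Omega((n/\varepsilon^2)^{(d-1)/2})$ evaluations.

## 1 Introduction

The owner of a dataset often cannot list the groups on which a trained model will fail, since the attributes defining them were never recorded. Dehghankar and Asudeh [1] proposed to look for such groups geometrically. They project the data on a direction, measure how far the mean lies from the median, and inspect the loss in the tail. Their Ray-sweeping algorithm follows the median through all directions. It takes about $n^{4/3}$ time in the plane and $O(n^d)$ time in $\mathbb R^d$. For larger $d$ they discretize or explore the space of directions, and they report that their error bound for discretization depends on the dataset.

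An auditor would gladly accept a small error in the skew in return for speed. The following example shows why the usual shortcut does not offer this trade.

> **Example 1.** A data portal audits a table by computing the skew on a random sample of its rows. Along one direction, $(n-1)/2$ rows project to $-1$ and equally many project to $+1$. If the last row projects to $0$, the skew is $0$. If it projects to $-1$, the skew is almost $3$, the largest possible value. A small sample cannot tell these tables apart.

Sampling perturbs ranks, and one rank can decide the skew. Rounding the direction fails for a different reason: a small rotation can carry a distant tuple across the median. We therefore ask: *how much of the curse of dimensionality remains if the skew may be off by $\varepsilon$?*

### 1.1 Technical Contributions

The answer comes from the standard deviation in the denominator of the skew. After whitening, only $O(n/(\varepsilon h)^2)$ tuples lie farther than $\varepsilon h$ from the mean. A grid of $h^{d-1}$ directions is fine enough for all other tuples. The far tuples can be treated exactly, at a cost of their number to the power $d-1$. These two costs balance at $h=(n/\varepsilon^2)^{1/3}$. We show that this balance can be attained, and that under SETH it cannot be beaten.

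**Summary of contributions.** For fixed $d$, we prove the following.

- The *Circle-sweeping* algorithm runs in $\tilde O(n+(n/\varepsilon^2)^{(d-1)/3})$ time (Theorem 1). It handles the loss constraint for a constant tail fraction and a constant slack.
- The algorithm adapts to the data. For constant $\varepsilon$ and a bounded $q$-th moment of the whitened data, it takes $\tilde O(n+n^{(d-1)/(q+1)})$ time.
- Under SETH, both exponents are optimal whenever they exceed one (Theorem 2). For constant error, this holds even for telling skew $0$ from skew $2.99$.
- Searches that only evaluate the skew need $\Theta((n/\varepsilon^2)^{(d-1)/2})$ evaluations (Theorem 3). This covers the grid, diversification and exploration–exploitation searches of [1].

## 2 Preliminaries

**Notations.** The dimension $d\ge2$ is a constant, and $D=d-1$ is the dimension of the space of directions. The notation $\tilde O$ hides factors polylogarithmic in $n$, and $|\cdot|$ is the Euclidean norm. We assume $1/n\le\varepsilon\le1$ unless stated otherwise, and put
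$$R=(n/\varepsilon^2)^{1/3},\qquad\text{so that}\qquad 1/\varepsilon\le R\le n.$$

**Data Model.** A dataset $\mathcal D$ is a multiset of tuples $t_1,\dots,t_n\in\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. We assume that $\Sigma$ is nonsingular; otherwise one passes to the affine hull. Each tuple has a loss $L_i\in[0,1]$ under the trained model.

For $f\ne0$, let $\nu(f)$ be the $\lceil n/2\rceil$-th smallest of the values $t_i^\top f$, and let $\sigma(f)^2=f^\top\Sigma f$. Pearson's median skewness is
$$\mathrm{skew}(f)=\frac{3(\mu^\top f-\nu(f))}{\sigma(f)}.$$
It always lies in $[-3,3]$ [2].

The *$p$-tail* of $f$ consists of the $\lceil pn\rceil$ tuples with the largest projections, with ties broken in favor of larger loss. The *disparity* $\mathrm{disp}(f)$ is the mean loss on this tail minus the mean loss on $\mathcal D$.

**Computation Model.** We use a real RAM that solves algebraic problems of constant size in constant time. Apart from $\mu$ and $\Sigma$, each number we compute is a bounded-degree algebraic function of their entries, a constant number of inputs, and a constant number of $O(\log n)$-bit rationals. Our bounds therefore also hold on a word RAM for $O(\log n)$-bit inputs.

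SETH [3] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\delta)N})$-time algorithm. We use the version that includes randomized algorithms.

### 2.1 Problem Definition

Fix constants $p,\eta\in(0,1)$.

> **Problem 1 (Approximate Minoria Mining).** Given $\mathcal D$, a threshold $\tau$ and an error $\varepsilon$, find a direction $f$ with $\mathrm{disp}(f)\ge\tau-\eta$ such that
> $$\mathrm{skew}(f)\ge\mathrm{skew}(f^*)-\varepsilon\quad\text{for every }f^*\text{ with }\mathrm{disp}(f^*)\ge\tau .$$
> The answer "none" is allowed if there is no such $f^*$.

Taking $\tau=-1$ removes the loss constraint. Reporting several directions is discussed in §7.

## 3 Geometric Interpretation

### 3.1 The Whitened Space

Write $\Sigma=TT^\top$. Put $x_i=T^{-1}(\mu-t_i)$, and represent the direction $f$ by $g=T^\top f$. Then $x_i^\top g=(\mu-t_i)^\top f$ and $\sigma(f)=|g|$. If $m(g)$ denotes the $\lceil n/2\rceil$-th largest of the values $x_i^\top g$, then
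$$\mathrm{skew}(f)=3\,m(g)/|g|.$$
Define the $q$-th moment of the whitened data as $M_q=(\frac1n\sum_i|x_i|^q)^{1/q}$. Every dataset has $M_2=\sqrt d$.

For a threshold $\lambda\in[-1,1]$, let
$$h_i(g)=x_i^\top g-\lambda|g|,\qquad \rho_i=1+|x_i| .$$
The function $h_i$ is positively homogeneous and $\rho_i$-Lipschitz. The skew at $g$ is at least $3\lambda$ exactly when $h_i(g)\ge0$ for at least $\lceil n/2\rceil$ tuples.

### 3.2 Near and Far Tuples

The following quantity, defined like the bibliometric h-index, measures how hard a dataset is to discretize.

> **Definition 1 (Outlier Index).** $H=H_\varepsilon$ is the least integer $h\ge1/\varepsilon$ such that at most $h$ tuples have $\rho_i>\varepsilon h$. A tuple is *far* if $\rho_i>\varepsilon H$, and *near* otherwise.

Binary search finds $H$ in $O(n\log n)$ time.

**Lemma 1.** *If $q\ge2$ is fixed and $M_q=O(1)$, then $H=O(1/\varepsilon+(n/\varepsilon^q)^{1/(q+1)})$. In particular, $H=O(R)$ for every dataset. Also, $H_{\varepsilon/c}\le cH_\varepsilon$ for every positive integer $c$.*

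*Proof.* By Markov's inequality, $O(n/(\varepsilon h)^q)$ tuples have $\rho_i>\varepsilon h$. This is at most $h$ once $h^{q+1}$ exceeds a constant times $n/\varepsilon^q$. For the last claim, $h=cH_\varepsilon$ satisfies the definition for $\varepsilon/c$. ∎

### 3.3 Cells of Directions

Every direction has one representative on the boundary of $[-1,1]^d$. We build a quadtree on each of the $2d$ facets, with levels $0,\dots,J$, where $J=\max(1,\lceil\log_2H\rceil)$. A *cell* at level $j$ is a closed cube
$$\Delta=\{c+w\xi:\ \xi\in[-1,1]^D\},\qquad w=2^{-j},$$
where $\xi$ is parallel to the facet. The level has $O(w^{-D})$ cells. The cells at level $J$ are the *leaves*.

Tuple $i$ *crosses* $\Delta$ if both $h_i\ge0$ and $h_i<0$ occur in $\Delta$.

**Property 1.** *A tuple crosses $O(w^{-(D-1)})$ cells at each level.*

Indeed, $h_i$ is concave or convex, so one of the sets $\{h_i\ge0\}$ and $\{h_i<0\}$ meets each facet in a convex set. A crossed cell lies within distance $O(w)$ of the boundary of that set, and this region has volume $O(w)$.

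## 4 The Circle-sweeping Algorithm

> **Theorem 1.** Fix $d\ge2$ and $p,\eta\in(0,1)$. For $1/n\le\varepsilon\le1$, Problem 1 can be solved with probability at least $0.99$ in time
> $$\tilde O\Big(n+\min\big\{(n/\varepsilon^2)^{(d-1)/3},\ H^{d-1}/\varepsilon\big\}\Big).$$
> Without the loss constraint, the algorithm is deterministic. If $\varepsilon$ is constant and $M_q=O(1)$ for a fixed $q\ge2$, the time is $\tilde O(n+n^{(d-1)/(q+1)})$.

It suffices to achieve error $O(\varepsilon)$. By Lemma 1, dividing $\varepsilon$ by a constant changes $H$ and $R$ by constant factors, and it preserves $1/\varepsilon=O(R)$.

The algorithm performs a binary search on $\lambda$. For each $\lambda$, it counts the near tuples approximately in every leaf (§4.1). It then searches exactly among the far tuples (§4.3), using a sample to check the loss (§4.2).

### 4.1 Counting the Near Tuples

Evaluating every tuple at every leaf would cost $nH^D$. Instead, we push the tuples down the quadtrees and merge those whose functions $h_i$ are almost proportional on the current cell. Merging proportional functions, and not only almost equal ones, removes one degree of freedom. This brings the exponent down to $D$.

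**Lemma 2.** *In time $\tilde O(n+\min\{R^D,H^D/\varepsilon\})$ one can compute a number $\mathrm{cnt}(\Delta)$ for every leaf $\Delta$ such that, for all $g\in\Delta$,*
$$\#\{i\text{ near}:h_i(g)\ge12d\varepsilon\}\ \le\ \mathrm{cnt}(\Delta)\ \le\ \#\{i\text{ near}:h_i(g)\ge-12d\varepsilon\}.$$

*Proof.* Each cell receives a counter and a weighted list of tuples from its parent. A root receives the counter $0$ and all near tuples, each with weight $1$. A cell $\Delta$ with center $c$ and half-side $w$ performs two steps.

**Step 1: settle.** Remove every entry $i$ that does not cross $\Delta$ or has $\rho_iw\le\varepsilon$. If a removed entry has $h_i(c)\ge0$, add its weight to the counter.

An entry that is counted satisfies $h_i\ge-\sqrt D\,\varepsilon$ on $\Delta$. An entry removed without being counted satisfies $h_i<\sqrt D\,\varepsilon$ on $\Delta$. At a leaf we have $w\le1/H$, so all entries are removed. The counter at that leaf is $\mathrm{cnt}(\Delta)$.

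**Step 2: merge.** For each remaining entry, write
$$h_i(c+w\xi)=z_i^\top(1,\xi)-\lambda\,r(\xi),\qquad r(\xi)=|c+w\xi|-|c|-w\,c^\top\xi/|c| .$$
Here $z_i=(h_i(c),\,w\nabla h_i(c))\in\mathbb R^d$, with the gradient taken along the facet. The remainder $r$ is the same for all tuples. Since $|c|\ge1$, it satisfies $0\le r\le Dw^2/2$. Since $h_i$ has a zero in $\Delta$,
$$|z_i|\le\sqrt d\,\rho_iw. \tag{1}$$

Set
$$\varepsilon_0=\varepsilon/J,\qquad\gamma=\min(1,\varepsilon/w^2)/J .$$
Call the numbers $\varepsilon_02^u(1+v\gamma)$, for integers $u\ge0$ and $0\le v<1/\gamma$, *radii*. Consecutive radii have ratio at most $1+\gamma$.

Each entry receives a *key*. All entries with $|z_i|<\varepsilon_0$ share one key. For any other entry, let $s_i$ be the largest radius not exceeding $|z_i|$, and put $\bar z_i=s_iz_i/|z_i|$. Its key consists of $s_i$ and the cube containing $\bar z_i$ in a grid of side $\varepsilon_0$.

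For each key, keep one entry and give it the total weight of the entries with that key. Call the kept entries *survivors*. Pass them and the counter to each child.

**Correctness.** Suppose $i$ is merged into $i'$ at $\Delta$. Then there is a $\kappa>0$ with
$$|\kappa-1|\le\gamma,\qquad|z_i-\kappa z_{i'}|\le2\sqrt d\,\varepsilon_0 .$$
For the key of the short vectors, take $\kappa=1$. Otherwise take $\kappa=|z_i|/|z_{i'}|$, which gives $z_i-\kappa z_{i'}=(|z_i|/s_i)(\bar z_i-\bar z_{i'})$. Using $\gamma w^2\le\varepsilon_0$, we obtain
$$|h_i-\kappa h_{i'}|\le2d\varepsilon_0+\gamma Dw^2/2\le3d\varepsilon_0\quad\text{on }\Delta. \tag{2}$$

Now fix a leaf and a near tuple $i$. On the path to the leaf, the unit weight of $i$ goes through at most $J$ merges. It is then settled as part of some entry $i'$. Any product of the factors $\kappa$ along this path is at most $(1+1/J)^J<3$. Chaining (2) gives a $\kappa^*\in(0,3)$ with
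$$|h_i-\kappa^*h_{i'}|\le3J\cdot3d\varepsilon_0=9d\varepsilon\quad\text{on the leaf.}$$
By Step 1, $h_i\ge-12d\varepsilon$ on the leaf if $i$ was counted, and $h_i<12d\varepsilon$ if it was not. This proves both inequalities.

**Complexity Analysis.** A key can be computed in polylogarithmic time, and merging is done by sorting. There are $O(H^D)$ cells and $O(\log n)$ levels. It remains to bound the total number of survivors at one level.

A sphere of radius $s\ge\varepsilon_0$ in $\mathbb R^d$ meets $O((s/\varepsilon_0)^D)$ grid cubes. There are $O(1/\gamma)$ radii for each value of $u$. Hence vectors of length at most $Z$ have $O(1+(Z/\varepsilon_0)^D/\gamma)$ possible keys. Apply this with (1) in each of the $O(w^{-D})$ cells. For any $\rho>0$, the number of survivors at the level with $\rho_i\le\rho$ is then
$$O(H^D)+\tilde O\big((\rho/\varepsilon)^D\max(1,w^2/\varepsilon)\big). \tag{3}$$
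The choice $\rho=\varepsilon H$ covers all survivors. It gives $\tilde O(H^D/\varepsilon)$ at every level, and $\tilde O(R^D)$ at the levels with $w^2\le\varepsilon$.

Consider a level with $w^2>\varepsilon$. If $D=1$, Property 1 gives $O(n)$ survivors. If $D\ge2$, take $\rho=\varepsilon R\cdot\sqrt\varepsilon/w$. Then (3) is $\tilde O(R^D)$, because
$$(\rho/\varepsilon)^D\,w^2/\varepsilon=R^D(\sqrt\varepsilon/w)^{D-2}\le R^D .$$
Since $n=\varepsilon^2R^3$, only $O(n/\rho^2)=O(Rw^2/\varepsilon)$ tuples have $\rho_i>\rho$. Every survivor is an original tuple that crosses its cell. By Property 1, these tuples contribute
$$O\big((R/\varepsilon)\,w^{3-D}\big)=O\big(R^2w^{2-D}\big)=O(R^D)$$
survivors, where we used $1/w\le1/\varepsilon=O(R)$. ∎

### 4.2 Checking the Loss

For a sample $S$ of tuples, let $\mathrm{disp}_S(f)$ be the mean loss on the $p$-tail of $S$ minus the mean loss on $\mathcal D$.

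**Lemma 3.** *There is a sample $S$ of size $O((p\eta)^{-2})$, drawn at random, such that with probability at least $0.99$ every $f$ satisfies $|\mathrm{disp}_S(f)-\mathrm{disp}(f)|\le\eta/2$.*

*Proof.* Put $\zeta=p\eta/10$. If $n<1/\zeta$, take $S=\mathcal D$. Otherwise, order the tuples lexicographically by $(t_i^\top f,L_i)$. An *upper set* consists of the tuples above a given position in this order, strictly or weakly.

The intersections of upper sets with sets $\{L_i>u\}$ are Boolean combinations of a bounded number of halfspaces in $\mathbb R^{d+1}$. They therefore have bounded VC dimension. With probability $0.99$, a uniform sample of size $O(\zeta^{-2})$, and at least $1/\zeta$, estimates the fraction of tuples in all such sets within $\zeta$ [4]. By integration over $u$, it also estimates the normalized total loss of every upper set within $\zeta$.

Fix $f$. Let $F(a)$ be the normalized total loss of the top fraction $a$ of $\mathcal D$, interpolated linearly, and define $F_S$ likewise. Both functions have slopes in $[0,1]$.

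Take a class of tied tuples that occupies an interval $[a_0,a_1]\ni p$. Its members have a common loss $b$, so $F(p)=F(a_0)+b(p-a_0)$. In $S$, this class occupies an interval $[a_0',a_1']$ whose endpoints are within $\zeta$ of $a_0$ and $a_1$. Thus $F_S(p)$ is within $\zeta$ of $F_S(a_0')+b(p-a_0')$, and $|F_S(p)-F(p)|\le3\zeta$.

After rounding up the two tail sizes, the mean losses differ by at most $(3\zeta+1/n+1/|S|)/p\le\eta/2$. ∎

Call a direction *admissible* if $\mathrm{disp}_S\ge\tau-\eta/2$. This can be tested in constant time. By Lemma 3, it suffices to maximize the skew over admissible directions.

### 4.3 Sweeping the Far Tuples

For a unit vector $g$, define
$$\mathrm{score}(g)=\#\{i\text{ far}:x_i^\top g\ge\lambda\}+\max_\Delta\mathrm{cnt}(\Delta),$$
where $\Delta$ ranges over the $O(1)$ leaves whose cones contain $g$. Let $\mathcal H$ consist of the following $O(H)$ hyperplanes:

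1. $x_i^\top g=\lambda$, for every far tuple;
2. $g_a=ug_b$, for coordinates $a\ne b$ and multiples $u\in[-1,1]$ of $2^{1-J}$;
3. $(x_i-x_j)^\top g=0$, for sampled tuples with $x_i\ne x_j$.

A unit vector $g'$ is an *heir* of $g$ if it lies in every closed halfspace that contains $g$ and is bounded by a member of $\mathcal H$.

The cone over a leaf is an intersection of halfspaces of the second type. Hence an heir has $\mathrm{score}(g')\ge\mathrm{score}(g)$. By the third type, the tail of $S$ for $g$ is still a set of largest projections for $g'$. Since ties favor larger loss, an heir of an admissible direction is admissible.

Consider each nonempty flat $A$ that is an intersection of at most $d-2$ members of $\mathcal H$, including $A=\mathbb R^d$. Choose a two-dimensional plane in $A$ through the point of $A$ nearest to the origin. Let $\Gamma_A$ be the intersection of this plane with the unit sphere. If $A$ meets the sphere, then $\Gamma_A$ is a circle or a point.

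**Lemma 4.** *Every unit vector has an heir on some $\Gamma_A$.*

*Proof.* Choose an heir $g'$ for which the intersection $A$ of all members of $\mathcal H$ through $g'$ has the least dimension.

If $\dim A\le2$, some $d-2$ of these members intersect in a two-dimensional plane, and $g'$ lies on the circle of that plane.

Otherwise $\Gamma_A$ is defined, and $A$ meets the sphere in a path-connected set. Move $g'$ within this set to $\Gamma_A$. If the path met a member of $\mathcal H$ that does not contain $A$, the first such point would be an heir with a smaller flat. So it meets none, and its endpoint is an heir. ∎

There are $O(H^{d-2})$ circles. On each, we sort the $O(H)$ intersections with hyperplanes that do not contain it. We then visit these points, and one point of each arc, in circular order. The count of far tuples is updated as their hyperplanes are passed, and the leaves are located in $O(J)$ time. By Lemma 4, this finds an admissible direction of maximum score, or shows that no direction is admissible, in $\tilde O(H^D)$ time.

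**Algorithm 1: Circle-sweeping**

1. Whiten the data, compute $H$, and draw $S$.
2. Run the sweep once with $\lambda=0$. If no direction is admissible, return "none". Otherwise store an admissible direction.
3. Set $lo=-1$ and $hi=1$. While $hi-lo>\varepsilon$:
   - Set $\lambda=(lo+hi)/2$, compute the leaf counts, and run the sweep.
   - If an admissible $g$ has $\mathrm{score}(g)\ge\lceil n/2\rceil$, store it and set $lo=\lambda$. Otherwise set $hi=\lambda$.
4. Return $f=T^{-\top}g$ for the last stored $g$.

*Proof of Theorem 1.* The representative of a unit vector $g$ on the cube is $g$ multiplied by a factor of at least one. Lemma 2 and homogeneity therefore give
$$m(g)\ge\lambda+12d\varepsilon\ \Longrightarrow\ \mathrm{score}(g)\ge\lceil n/2\rceil\ \Longrightarrow\ m(g)\ge\lambda-12d\varepsilon .$$
So the loop maintains two invariants. The stored direction has $m\ge lo-12d\varepsilon$, and every admissible unit vector has $m<hi+12d\varepsilon$. Both hold initially because $|m|\le1$.

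At the end, the stored direction is within $3(24d+1)\varepsilon$ of the largest admissible skew. There are $O(\log n)$ rounds, each within the time bound of Lemma 2. The bound in terms of $q$ follows from Lemma 1. ∎

## 5 Lower Bounds

> **Theorem 2.** Assume SETH, and fix $d$ and $\delta>0$. In each of the following cases, no $O(n^{\omega-\delta})$-time algorithm distinguishes datasets in $\mathbb R^d$ whose skew is $0$ in every direction from datasets whose maximum skew exceeds $s$.
>
> **(a)** $s=2n^{-\beta}$ for a rational $\beta\in[0,1]$, and $\omega=(1+2\beta)(d-1)/3>1$.
>
> **(b)** $s$ is any constant in $(0,3)$, the datasets satisfy $M_q\le2\sqrt d$ for a rational $q\ge2$, and $\omega=(d-1)/(q+1)>1$.
>
> This holds even for integer coordinates with $O(\log n)$ bits.

For $\varepsilon=n^{-\beta}$, the quantity $n^\omega$ in (a) equals $(n/\varepsilon^2)^{(d-1)/3}$. An algorithm with additive error less than $s$ makes the distinction, since we can check whether its output has positive skew. Both parts therefore match Theorem 1.

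In this section the coordinates are numbered $0,\dots,D$, with unit vectors $e_0,\dots,e_D$.

### 5.1 Locking the Median

The first step lets a few tuples decide the skew of a large dataset. Take multisets $V,U\subset\mathbb R^d$ and an integer $K\ge2$. The dataset $\mathcal D(V,U,K)$ consists of:

- two *probes* $e_0+v$ and $e_0-v$ for each $v\in V$;
- one *counterweight* $-2|V|e_0$;
- $2K-2$ copies of the origin;
- two *bulk* tuples $u$ and $-u$ for each $u\in U$.

Its mean is zero. Its size $n$ is odd, with $(n+1)/2=|V|+|U|+K$. We say that $f$ *opens* $v$ if $|v^\top f|<|f_0|$.

**Lemma 5.** *Suppose this dataset has nonsingular covariance.*

1. *If $f$ opens fewer than $K$ members of $V$, then $\mathrm{skew}(f)=0$.*
2. *Suppose $f_0=1$, at least $K$ members of $V$ are orthogonal to $f$, and $|u^\top f|\ge b$ for all $u\in U$, where $0<b\le1$. Then $\mathrm{skew}(-f)\ge3b/\sigma(f)$.*

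*Proof.* For the first claim, we count positive projections. The bulk contributes at most $|U|$.

If $f_0>0$, the counterweight is negative, and both probes of $v$ are positive only if $f$ opens $v$. The probes then contribute at most $|V|+K-1$. If $f_0\le0$, at most one probe of each pair is positive. The probes and the counterweight then contribute at most $|V|+1\le|V|+K-1$.

So at most $(n-1)/2$ projections are positive. The same holds for $-f$, which opens the same vectors. The median is therefore $0$, which is also the mean.

For the second claim, each pair of probes has a member with projection at least $1$, and $K$ pairs have two. Each bulk pair has a member with projection at least $b$. These are $(n+1)/2$ tuples, so the median is at least $b$. ∎

### 5.2 Encoding a Formula

Next we make opening $K$ vectors as hard as satisfiability. We need $V$ to have about $2^{N/D}$ members, and we also need their lengths to be at most about $2^{N/D}$, because long probes raise the variance. The Chinese remainder theorem achieves both.

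**Lemma 6.** *Fix $k$ and $D$. From a $k$-CNF formula on $N$ variables, one can compute a number $B=2^{N/D+O(\sqrt N)}$, an integer $K\in[2,B]$, and a multiset $V$ of at most $B$ integer vectors of length at most $B$, in time $B^{1+o(1)}$, such that:*

1. *If the formula is satisfiable, some $f=(1,y)$ with $\|y\|_\infty\le1/N$ is orthogonal to $K$ members of $V$.*
2. *If it is unsatisfiable, no $f$ opens $K$ members of $V$.*

*Proof.* We may assume that $N$ is large and that there are between $1$ and $O(N^k)$ clauses. Put
$$r=\lceil\sqrt N\rceil,\qquad b=\lceil N/(Dr)\rceil,\qquad M=2^{(b+1)r},\qquad Q=2^{(b+1)k}.$$
Split the variables into groups of size at most $b$, indexed by $(a,j)\in\{1,\dots,D\}\times\{1,\dots,r\}$. Choose distinct primes $\pi_{aj}\in[2^b,2^{b+1}]$. There are enough of them by the prime number theorem.

A vector $z\in\{0,\dots,M-1\}^D$ encodes an assignment: group $(a,j)$ receives the low-order bits of $z_a\bmod\pi_{aj}$. By the Chinese remainder theorem, every assignment has an encoding.

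For a clause $C$, let $P_a$ be the product of the primes $\pi_{aj}$ whose groups meet $C$. Define $\alpha_C\in\mathbb Z^D$ by
$$\alpha_{C,a}=\prod_{a'\ne a}P_{a'}\le Q .$$
Then $\alpha_C^\top z\equiv\alpha_{C,a}z_a\pmod{P_a}$, and $\alpha_{C,a}$ is invertible modulo $P_a$. So the single integer $\alpha_C^\top z\in[0,DQM]$ determines all variables of $C$. Let the *list* of $\alpha_C$ consist of the integers in this range that decode to values satisfying $C$.

We use one linear form $\alpha_C$ for each clause. We also use the $D$ coordinate forms, each with list $\{0,\dots,M-1\}$. Let $K$ be the number of forms, and let $W=4DQ$. For each form $\alpha$ and each integer $l$ in its list, put
$$v=W\,(-l,\ NM\alpha)$$
into $V$. The number of these vectors and their lengths are at most $M\cdot2^{O(\sqrt N)}=2^{N/D+O(\sqrt N)}$. Each is found in time polynomial in $N$. For $f=(1,y)$ and $z=NMy$, we have
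$$v^\top f=W(\alpha^\top z-l).$$

If $z$ encodes a satisfying assignment, every form takes a value in its list. This proves the first claim.

Conversely, suppose $f$ opens $K$ members of $V$. Then $f_0\ne0$, and we may scale it to $f_0=1$. At most one vector per form can be opened, so each form is within $1/W$ of a value in its list. In particular, $z$ is within $1/W$ of some $z'\in\{0,\dots,M-1\}^D$ in every coordinate. For each clause $C$, some $l$ in its list satisfies
$$|\alpha_C^\top z'-l|<(DQ+1)/W\le1/2 .$$
Both numbers are integers, so they are equal. Hence $z'$ encodes a satisfying assignment. ∎

### 5.3 Proof of Theorem 2

Take $V$, $K$ and $B$ from Lemma 6. Let $n$ be the least odd integer that is at least $NB^{3/(1+2\beta)}$ in case (a), or at least $NB^{q+1}$ in case (b). In both cases,
$$n\ge NB,\qquad n^\omega=2^{N+o(N)}.$$
Let $U$ consist of $(n+1)/2-|V|-K$ vectors, spread as evenly as possible over the $2D$ vectors $e_0\pm e_a$ with $1\le a\le D$. Form $\mathcal D(V,U,K)$.

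At most $4B$ tuples lie outside the bulk, and each has length at most $2B$. For large $N$, the bulk alone gives $\Sigma\succeq I/(2D)$.

If the formula is unsatisfiable, Lemmas 5 and 6 show that the skew is zero in every direction.

If it is satisfiable, take $f$ from Lemma 6. Every bulk tuple has a projection of absolute value between $1-1/N$ and $1+1/N$. The other tuples add $O(B^3/n)$ to the variance. By Lemma 5,
$$\mathrm{skew}(-f)\ \ge\ \frac{3(1-1/N)}{\sqrt{(1+1/N)^2+O(B^3/n)}}. \tag{4}$$

In case (a), $B^3/n\le n^{2\beta}/N$. So (4) is at least $(3-o(1))n^{-\beta}$, which exceeds $s$.

In case (b), $B^3/n\le1/N$. So (4) is $3-o(1)$, which exceeds $s$. Moreover, $|x_i|\le\sqrt{2D}\,|t_i|$ whether or not the formula is satisfiable. For large $N$ this gives
$$M_q^q\le(2\sqrt D)^q+O(B^{q+1}/n)\le(2\sqrt d)^q .$$

The dataset is built in $n^{1+o(1)}$ time. By decreasing $\delta$, we may assume $\omega-\delta>1$. An $O(n^{\omega-\delta})$-time algorithm would then solve $k$-SAT in time $2^{(1-\delta/\omega)N+o(N)}$ for every $k$, contradicting SETH. ∎

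The loss constraint does not remove the hardness. Give loss $1$ to the bulk tuples whose $e_0$-coordinate is $-1$, and loss $0$ to all others. For $p<1/2$, the direction $-f$ then has disparity $1/2-o(1)$. So the bounds apply to Problem 1 for all constants $p<1/2$ and $\tau<1/2$.

### 5.4 The Limits of Discretization

Call an algorithm *evaluation-only* if it is given $n$, $\mu$ and $\Sigma$, and otherwise sees the data only by asking for the skew of directions. Its queries may be adaptive and random.

> **Theorem 3.** Fix $d\ge2$. For large odd $n$ and $0<\varepsilon\le1$, an evaluation-only algorithm that finds a direction within $\varepsilon$ of the maximum skew with probability $2/3$ needs $\Omega((n/\varepsilon^2)^{(d-1)/2})$ queries in the worst case. This many queries also suffice, up to a constant factor.

*Proof.* Since $|x_i|\le\sqrt{dn}$, the function $m$ is $\sqrt{dn}$-Lipschitz. A net of spacing $\varepsilon/(3\sqrt{dn})$ on the whitened unit sphere gives the upper bound.

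For the lower bound, let $V$ contain two copies of each vector $(\sqrt n/\varepsilon)e_a$ with $1\le a\le D$. Let $K=2D$, and let $U$ consist of $(n+1)/2-4D$ copies of $e_0/\varepsilon$. Then $\varepsilon^2\Sigma$ is diagonal. Its first entry lies in $[1/2,2]$ for large $n$, and the others equal $4$.

By Lemma 5, $\mathrm{skew}(-e_0)\ge3\varepsilon/\sqrt2>2\varepsilon$. The same lemma shows that the skew vanishes unless $|f_a|<\varepsilon|f_0|/\sqrt n$ for every $a\ge1$. After whitening, these exceptional directions cover a fraction $O((\varepsilon/\sqrt n)^D)$ of the sphere.

Give the algorithm the whitened dataset after a uniformly random rotation. Its mean and covariance reveal nothing about the rotation. Fix the algorithm's coins, and consider the run in which every answer is $0$. The algorithm can succeed only if a query or the output of this run is exceptional. A union bound completes the proof. ∎

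## 6 Related Work

Minoria mining, the use of median skewness for it, and the sweep over median regions are due to Dehghankar and Asudeh [1]. The search for informative projections goes back to projection pursuit [5]. Loperfido [6] studies the maximization of third-moment skewness. That index is determined by the moments of order at most three, so the sensitivity to a single rank does not arise there.

Geometric algorithms commonly approximate either counts or distances. Aronov and Har-Peled [7] and Matheny and Phillips [8] approximate counts, which does not control the skew by Example 1. Our near tuples are handled by approximating distances, as in the range searching of Arya and Mount [9] and da Fonseca and Mount [10]. In their absolute-error model the data lie in a bounded region, whereas we have only a bound on the variance. Sharing work among boundaries that almost coincide on a small cell is the idea behind Brady's approximate Radon transform [11]. Lemma 2 adapts it to curved boundaries with unequal tolerances. Reducing an exact search to planar sweeps is standard in the computation of depth [12].

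On the hardness side, Munteanu, Omlor and Phillips [13] derive lower bounds for halfspace discrepancy from affine degeneracy testing and from $k$-SUM. Asking a hyperplane to pass through prescribed narrow gaps follows the GeomBase problem of Gajentaan and Overmars [14], which Fischer [15] extends to more than three lines. See also [16] on the fine-grained complexity of collinearity. Chinese remaindering has been used in SETH reductions before, for example by Chen [17]. Lemma 6 is a tool in this tradition. The step specific to skew is Lemma 5, together with the variance bound (4), which produces the exponent $(d-1)/3$.

## 7 Discussion

**Several groups.** The formulation in [1] asks for the top $\ell$ local optima, and its experiments keep directions that are separated in angle. We do not certify local optimality, but a similar separation is easy to impose. For whitened unit vectors, $g^\top g'$ is the correlation between the two projections. After reporting $g_1,\dots,g_j$, add the conditions $g_i^\top g\le c$ to admissibility, and add their hyperplanes to $\mathcal H$. Heirs preserve these conditions. For constant $\ell$, we can thus report up to $\ell$ directions within the same time bound, each $\varepsilon$-optimal given the earlier ones.

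**Limitations.** The hidden constants and the powers of $\log n$ grow with $d$, and we report no experiments. The tail fraction $p$ and the slack $\eta$ are constants, so the results do not cover an exact loss threshold. Theorem 2 depends on SETH. Theorem 3 is unconditional, but it does not cover the focused exploration of [1], which reads the tuples themselves. As in [1], a reported tail is a candidate that a human expert must still interpret.

## 8 Conclusion

In fixed dimension, the most skewed projection can be approximated within $\varepsilon\ge1/n$ in time $\tilde O(n+(n/\varepsilon^2)^{(d-1)/3})$, and under SETH no superlinear exponent in this bound can be lowered. For constant error, the exponent of $n$ is governed by how many tuples lie far from the mean. Near-linear time is available on all datasets with up to four attributes. With more attributes it is available under $d-2$ bounded moments and, under SETH, not under fewer. The exact exponent when the loss threshold has no slack remains open.
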